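# The size of the state space for conditional regret minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player with $m$ actions can make all conditional regrets small by keeping $m(m-1)$ running sums. We show that $m-1$ sums and very little further memory suffice. Suppose that memory may be updated at random and that the opponents can observe it. For fixed $m\ge3$ and $\varepsilon\to0$, the least number of bits that guarantees average conditional regrets of at most $\varepsilon$ is
$$(m-1)\log_2(1/\varepsilon)+\Theta\big(m^2\log\log(1/\varepsilon)\big).$$
The first term is already needed for unconditional regret. The upper bound comes from an explicit strategy whose average regrets after $T$ periods are, with high probability, at most $T^{-1/2}$ times a fixed power of $m\log T$. The lower bound holds for every horizon.

*JEL classification:* C7; D83

## 1. Introduction

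How much of the past must a player remember in order to have no regret? Hart and Mas-Colell (2003) stress that regret-based dynamics need a larger state space than fictitious play or evolutionary dynamics: they evolve on joint distributions of play rather than on mixed actions. For a player with $m$ actions, the relevant part of the joint distribution consists of $m(m-1)$ conditional regrets, while a mixed action has only $m-1$ coordinates. The classical procedures that lead to correlated equilibria all keep order $m^2$ numbers (Foster and Vohra, 1999; Hart and Mas-Colell, 2000; Blum and Mansour, 2007). At accuracy $\varepsilon$ this amounts to order $m^2\log(1/\varepsilon)$ bits.

We ask whether the task itself requires the larger state space. To measure size, we count the states of an automaton that keeps all average conditional regrets below $\varepsilon$ against arbitrary opponents. Transitions may be random, and the opponents see the state. For fixed $m\ge3$ and $\varepsilon\to0$, the answer is
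$$\varepsilon^{-(m-1)}\,\big(\log(1/\varepsilon)\big)^{\Theta(m^2)}.$$
Thus the exponent of $1/\varepsilon$ is exactly the dimension of the space of mixed actions. It is attained at the usual square-root rate of learning, up to logarithmic factors. The quadratic size of the regret matrix survives only in the power of the logarithm, and there it is unavoidable. Unconditional regret needs no logarithmic factor at all.

Lehrer and Solan (2009) showed that finite automata suffice for approximate approachability. Memory bounds for unconditional regret, mainly as functions of $m$, are due to Srinivas et al. (2022), Peng and Zhang (2023), and Peng and Rubinstein (2023). The last two papers include lower bounds against opponents who see the current mixed action. Dagan et al. (2024) and Peng and Rubinstein (2024) avoid the regret matrix by running about $1/\varepsilon$ unconditional learners on different time scales, which saves memory when $\varepsilon$ is large compared with $1/m$. We consider the opposite case, a fixed game played for a long time. For this case we know of no earlier upper bound below order $m^2\log(1/\varepsilon)$ bits, and of no separation between the two kinds of regret.

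Section 2 sets up the model. Section 3 constructs the strategy, and Section 4 proves the lower bound. Section 5 combines them and treats infinite play, and Section 6 discusses their scope. The geometric lemma behind the lower bound is in Appendix A.

## 2. Model

### 2.1. Preliminaries

Fix a player in a repeated finite game, with actions $1,\dots,m$ and payoffs in $[-1,1]$. Put $n:=m-1$. In period $t$ the player chooses $s_t$, and the actions of the others determine the vector $u_t\in[-1,1]^m$ of payoffs to the player's $m$ actions. Let $E$ be the set of ordered pairs $jk$ with $j\ne k$. The *cumulative conditional regrets* are
$$R_{jk}(T):=\sum_{t\le T}\mathbf 1_{s_t=j}\,\big(u_t(k)-u_t(j)\big),\qquad jk\in E.$$
The numbers $R_{jk}(T)/T$ are the conditional regrets of the empirical distribution of play. A joint distribution is an *$\varepsilon$-correlated equilibrium* if all conditional regrets of all players are at most $\varepsilon$.

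We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. For $Z\in\mathbb R^E$, the sum of its coordinates is $\langle Z\rangle$. The all-ones vector is $\mathbf 1$, and $\bar{\mathbf 1}:=\mathbf 1/|E|$.

To *round at random* to multiples of $\theta$ means to replace each coordinate by one of the two adjacent multiples, preserving its mean. For a coordinate at distance at most $s$ from a multiple of $\theta$, the resulting variance is at most $\theta s$.

We use the inequality of Freedman (1975). If a martingale $M_t$ starts at $0$, has increments bounded by $b$ in absolute value, and has total conditional variance at most $v$, then
$$\Pr\big[\max_t|M_t|\ge s\big]\le2\exp\Big(-\frac{s^2}{2v+2bs/3}\Big).\tag{2.1}$$

### 2.2. Automata

An *automaton* has a finite set of states and an initial state. In period $t$, at state $\sigma$, it prescribes a mixed action $q_{t,\sigma}$. The opponents choose $u_t$ knowing $\sigma$ and the past, and $s_t$ is drawn independently from $q_{t,\sigma}$. The next state is drawn from a distribution determined by $(t,\sigma,s_t,u_t)$.

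The automaton is *stationary* if its rules do not depend on $t$. An automaton with $K$ states carries $\log_2K$ bits from one period to the next. Computation within a period is not counted.

Let $K(m,\varepsilon)$ be the least number of states of an automaton that, for some horizon $T$, guarantees
$$\mathrm E\,R_{jk}(T)\le\varepsilon T\quad\text{for all }jk\in E\text{ and every behavior of the opponents.}\tag{2.2}$$

## 3. A strategy with $m-1$ counters

### 3.1. Relative regrets

The strategy keeps a coarsely recorded *budget* $W_{jk}>0$ for each regret. It plays close to the invariant distribution of the Markov process with transition rates $1/W_{jk}$. This corresponds to a logarithmic barrier, whose use together with the Markov chain tree theorem follows Anagnostides et al. (2022).

Fix $W$, and let $x$ be that invariant distribution. The vectors
$$\big(x_j(u(k)-u(j))/W_{jk}\big)_{jk\in E},\qquad u\in\mathbb R^m,$$
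form an $n$-dimensional subspace of $\mathbb R^E$. Choose a linear isometry $J$ from $\mathbb R^n$ onto it, and write the displayed vector as $Jv(u)$. Invariance of $x$ says that $\langle Jv\rangle=0$ for all $v$.

**Lemma 3.1.** *There is a linear map $\delta:\mathbb R^n\to\mathbb R^m$ with $\sum_jx_j\delta_j(\xi)=0$ and $|\delta(\xi)|_\infty\le2m|\xi|$ such that the bilinear map $\beta(\xi,v)_{jk}:=\delta_j(\xi)(Jv)_{jk}$ satisfies*
$$\langle\beta(\xi,v)\rangle=-\xi\cdot v.$$

**Proof.** Let $x(s)$ be the invariant distribution for the rates $(1+s(J\xi)_{jk})/W_{jk}$, and put $\delta_j(\xi):=x_j'(0)/x_j$.

By the Markov chain tree theorem (Anantharam and Tsoucas, 1989), $x_j=\tau_j/\sum_l\tau_l$. Here $\tau_j$ is the sum, over spanning trees directed toward $j$, of the product of the $n$ rates on the tree. The logarithmic derivatives at $s=0$ of $\tau_j$ and of $\sum_l\tau_l$ are therefore at most $n|\xi|$ in absolute value. This gives the bound on $\delta$.

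The two identities follow by differentiating $\sum_jx_j(s)=1$ and
$$\sum_{jk\in E}x_j(s)\,\frac{1+s(J\xi)_{jk}}{W_{jk}}\,(u(k)-u(j))=0.\qquad\square$$

If the player uses $q_j=x_j(1+\delta_j(\xi))$, then the *relative regrets* $\rho_{jk}:=q_j(u(k)-u(j))/W_{jk}$ are
$$\rho=Jv+\beta(\xi,v),\qquad v=v(u).\tag{3.1}$$
We also put $\beta^\circ(\xi,v):=\beta(\xi,v)+(\xi\cdot v)\bar{\mathbf 1}$. Then $\langle\beta^\circ\rangle=0$ and $|\beta^\circ(\xi,v)|\le3m|\xi||v|$.

### 3.2. The strategy

The first term of (3.1) can be summed with $n$ counters. The sum of the second term is a line integral, which depends on the whole path of these counters. We choose $\xi$ so that this integral is nearly a function of the state, apart from certain jumps. Each jump lowers the sum of the relative regrets by an amount comparable to its size. The jumps therefore have small total size, and coarse probabilistic counters in the spirit of Morris (1978) can record them.

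Fix $m,T\ge2$ and set
$$P:=200\,m\log_2(mT),\quad a:=P^{-4},\quad\mu:=P^{-10},\quad\theta:=P^{-21},\quad a_i:=2^{-i}a/m.$$
Let $N$ be the least positive integer for which $\lambda:=a_N/4\le P^{-12}T^{-1/2}$, and put $W_0:=2m/\lambda$. Since $P\le(mT)^6$, we have $N+1\le49\log_2(mT)$. Hence
$$m\le P/400,\qquad m(N+1)\le P/4,\qquad 1/\lambda\le2P^{12}\sqrt T,\qquad W_0\le P^{13}\sqrt T.\tag{3.2}$$

For $i=1,\dots,N$, fix a translate $\mathcal L_i$ of the lattice $a_i\mathbb Z^n$. The translates are chosen in Step 1 below. Let $c_i^\circ$ be a point of $\mathcal L_i$ nearest to $0$.

A state consists of:

- *budgets* $W_{jk}$, each of the form $W_0(1+\mu)^l\le4TW_0$ with $l\ge0$ an integer;
- *counters* $y\in\lambda\mathbb Z^n$, with $|y|\le a$;
- *anchors* $c_i\in\mathcal L_i$, with $|y-c_i|_\infty\le(\frac12+\frac1P)a_i$ for $i=1,\dots,N$;
- a *record* $X\in\theta\mathbb Z^E$, with $|X|\le3P^3a^2$.

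Initially $W_{jk}=W_0$ and $(y,c,X)=(0,c^\circ,0)$. The objects $x,J,\delta,\beta$ are always those of the current $W$. Put $r_0:=y$ and $r_i:=y-c_i$, and define
$$U(y,c):=Jy-4\Big(\sum_{i=0}^N|r_i|^2\Big)\bar{\mathbf 1}+8\sum_{i=1}^Ni\,\beta^\circ(r_{i-1}-r_i,\,r_i),$$
$$Z:=U(y,c)-U(0,c^\circ)+X+\mu\mathbf 1.$$

Time is divided into *epochs*, and each period runs as follows.

1. Play $q_j=x_j(1+\delta_j(\xi))$, where $\xi:=8\sum_{i=0}^Nr_i$.
2. Round $v(u_t)$ at random to a vector $\Delta\in\lambda\mathbb Z^n$, and add $\Delta$ to $y$.
3. For each $i\ge1$ and each coordinate in which $r_i$ exceeds $(\frac12+\frac1P)a_i$ in absolute value, move that coordinate of $c_i$ by $a_i$ toward $y$. Let $\omega$ be the value of $U$ before these moves minus its value after them. Replace $X$ by $X+\omega$, rounded at random to $\theta\mathbb Z^E$.
4. If $|y|>a$ or $|X|>3P^3a^2$, end the epoch. Replace each $W_{jk}$ by the largest permitted budget not exceeding $\max\{W_0,(1-Z_{jk})W_{jk}\}$, and reset $(y,c,X)$ to $(0,c^\circ,0)$.

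These rules are well defined. Indeed $|v(u_t)|\le2n/W_0\le\lambda$, so $|\Delta|_\infty\le\lambda\le a_i/4$. At every moment, therefore,
$$|r_i|_\infty\le a_i\quad(1\le i\le N),\qquad|r_i|\le2ma_i\quad(0\le i\le N).\tag{3.3}$$
Rule 3 thus restores the constraints on the anchors. Moreover $|\xi|\le32a$, so $q$ is a mixed action with $q\le2x$.

### 3.3. Memory and regret

**Theorem 3.2.** *For suitable translates $\mathcal L_i$, this stationary automaton has at most $T^{(m-1)/2}P^{28m^2}$ states. For every behavior of the opponents, with probability at least $1-T^{-2}$,*
$$R_{jk}(t)\le P^{24}\sqrt T\qquad\text{for all }jk\in E\text{ and all }t\le T.$$

**Proof.** We proceed in five steps.

*Step 1: The number of states.* Choose the translates independently and uniformly. For fixed $y$, the expected number of permitted anchor sequences is $(1+2/P)^{nN}<2$. There are at most $(5P^8\sqrt T)^n$ values of $y$, so some choice of translates gives at most twice that many pairs $(y,c)$.

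Each $W_{jk}$ takes at most $P^{11}$ values, and each $X_{jk}$ at most $P^{17}$. The number of states is therefore at most
$$2(5P^8\sqrt T)^nP^{28mn}\le T^{n/2}P^{28m^2}.$$

*Step 2: The changes in $U$.* Rule 2 adds $\Delta$ to every $r_i$. Since
$$\sum_{i=1}^Ni(r_{i-1}-r_i)=\sum_{i=0}^Nr_i-(N+1)r_N,$$
it changes $U$ by
$$J\Delta+\beta(\xi,\Delta)-(N+1)\big(4|\Delta|^2\bar{\mathbf 1}+8\beta^\circ(r_N,\Delta)\big).\tag{3.4}$$
The last term has norm at most $100m^2(N+1)\lambda^2\le P^2\lambda^2\le\mu/(3T)$.

Next consider a single move of $c_i$ in rule 3, which takes $r_i$ to $r_i'$. We have $\langle U\rangle=-4\sum_l|r_l|^2$, so the move raises $\langle U\rangle$ by at least $8a_i^2/P$. By (3.2) and (3.3), with $r_{N+1}:=0$, the change in $U$ has norm at most
$$4a_i^2+24mNa_i\big(|r_{i-1}|+|r_i|+|r_i'|+|r_{i+1}|\big)\le(4+216m^2N)a_i^2\le P^2a_i^2.$$
There are at most $n$ moves of each anchor in a period. Summing over them gives
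$$\langle\omega\rangle\le-|\omega|/P^3,\qquad|\omega|\le P^2a^2.\tag{3.5}$$

Finally, (3.3) gives $|U-Jy|\le(22+96mN)a^2\le P^2a^2$. After rule 3 we have $|X|\le3P^3a^2+P^2a^2+m\theta$, and hence
$$|Z-Jy|\le4P^3a^2\le a/10,\qquad|Z|\le3a.\tag{3.6}$$

*Step 3: The rounding errors.* Consider an epoch that starts by time $T$. Take all sums from its start up to any of its periods $t\le T$, and put $V:=\sum|\omega|$.

Each coordinate of
$$\sum\big(J(v-\Delta)+\beta(\xi,v-\Delta)\big)$$
is a martingale. Its increments are bounded by $2\sqrt n\lambda$, because $q\le2x$.

Each coordinate of $X-\sum\omega$ is also a martingale. Stop it after the first period in which $V>1$. Its increments are bounded by $\theta$, and its total conditional variance by $2\theta$.

By (2.1), each of these martingales reaches $\mu/3$ in absolute value with probability at most $2e^{-P/40}$. Let $\mathcal G$ be the event that none does, in any epoch. There are at most $T$ epochs, so $\Pr[\mathcal G^c]\le4m^2Te^{-P/40}$. We work on $\mathcal G$ from now on.

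The stopping has no effect. If $V>1$, then (3.5) gives $|X|\ge(P^{-3}-m^2\mu)/m>3P^3a^2$, and the epoch ends. So $|X-\sum\omega|_\infty\le\mu/3$ throughout the epoch. Combining this with (3.1) and (3.4) yields
$$\sum\rho\le Z\qquad\text{in every coordinate,}\tag{3.7}$$
where $Z$ is evaluated after rule 3 of period $t$.

*Step 4: Each epoch raises the budgets.* We claim that at the end of an epoch
$$\sum_{jk}\ln(1-Z_{jk})\ge a^2+m^2\mu.\tag{3.8}$$
Since $|c_i^\circ|_\infty\le a_i/2$, we have $\langle U(0,c^\circ)\rangle\ge-a^2/12$. Thus (3.5) and Step 3 give
$$-\langle Z\rangle\ge4|y|^2+V/P^3-a^2/12-2m^2\mu.$$
Also $|Z|^2\le2|y|^2+a^2/50$ by (3.6). Using $\ln(1-s)\ge-s-s^2$ for $|s|\le\frac12$, and $m^2\mu\le a^2/100$, we get
$$\sum_{jk}\ln(1-Z_{jk})\ge2|y|^2+V/P^3-a^2/2.$$
When the epoch ends, either $|y|>a$ or $V\ge|X|-m\mu\ge2P^3a^2$. In both cases (3.8) follows.

*Step 5: Conclusion.* Let $\bar R_{jk}$ be the cumulative regret with $\mathbf 1_{s_t=j}$ replaced by its conditional probability $q_j$. By (3.7), its increase from the start of an epoch is at most $Z_{jk}W_{jk}\le W_{jk}$.

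Consequently each completed epoch raises $\bar R_{jk}+W_{jk}$ by at most $W_0$. After $l$ epochs,
$$\bar R_{jk}+W_{jk}\le(l+1)W_0,\tag{3.9}$$
and this holds even before the new budget is rounded down. During the following epoch, $\bar R_{jk}\le(l+1)W_0$.

Since $\bar R_{jk}\ge-2T$ and $l\le T$, (3.9) shows that the unrounded budget is at most $4TW_0$. Rounding down therefore loses at most a factor $1+\mu$. By (3.8), each epoch raises $\sum\ln(W_{jk}/W_0)$ by at least $a^2$. It follows that
$$l\le m^2\ln(4T)/a^2\le P^{10},\qquad\bar R_{jk}\le(P^{10}+1)P^{13}\sqrt T.$$

By (2.1), all the martingales $R_{jk}-\bar R_{jk}$ stay below $P\sqrt T$ up to time $T$, except with probability $2m^2e^{-P/40}$. The total probability of failure is at most $6m^2T(mT)^{-10}\le T^{-2}$. $\square$

## 4. The lower bound

The power of $\log T$ in Theorem 3.2 grows like $m^2$. We now show that this is necessary. Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$.

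**Theorem 4.1.** *For each $m\ge3$ there are $c_m,\varepsilon_m>0$ with the following property. Let $0<\varepsilon\le\varepsilon_m$ and $L:=\ln(1/\varepsilon)$. If an automaton with $K$ states satisfies (2.2) for some horizon, then*
$$K\ge c_m\,\varepsilon^{-(m-1)}\Big(\frac{L}{\ln L}\Big)^{(m-1)(m-2)/2}.$$
*This holds even if the opponent is restricted to the $2m$ payoff vectors $\pm e_l$.*

A no-regret strategy must be able to produce approximate fixed points (Hazan and Kale, 2007), and this accounts for the factor $\varepsilon^{-(m-1)}$. We show in addition that the state producing the fixed point maximizes a linear function of the transition rates. Such maximizers are cyclically monotone (Rockafellar, 1966). This prevents one state from serving many of the Markov processes that share its invariant distribution.

**Proof.** Constants $c,C>0$ depend only on $m$.

*Step 1: Optimal states.* Let $w_{t,jk}(\sigma)$ be the largest expected regret from $j$ to $k$ that the opponent can inflict in periods $t,\dots,T$, starting from state $\sigma$. Put $w_{T+1,jk}:=0$. For every permitted $u$,
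$$w_{t,jk}(\sigma)\ge q_{t,\sigma}(j)\,(u(k)-u(j))+\mathrm E[w_{t+1,jk}(\sigma')\mid\sigma,u],$$
where $\sigma'$ is the next state.

Let $\Lambda$ be a matrix with zero row sums and off-diagonal entries in $[0,2/m]$. Define
$$V_{t,\sigma}(\Lambda):=-\sum_{jk\in E}\Lambda_{jk}w_{t,jk}(\sigma),\qquad h_t(\Lambda):=\max_\sigma V_{t,\sigma}(\Lambda).$$
Call $\sigma$ *optimal* if it attains this maximum. Weight the preceding inequalities by $\Lambda_{jk}$ and let $u$ range over the vectors $\pm e_l$. With mixed actions written as rows, every optimal $\sigma$ satisfies
$$|q_{t,\sigma}\Lambda|_\infty\le h_{t+1}(\Lambda)-h_t(\Lambda).\tag{4.1}$$
By (2.2), the right-hand sides sum over $t$ to $-h_1(\Lambda)\le2m\varepsilon T$.

*Step 2: A family of Markov processes.* Let $p$ be the uniform mixed action, and let $H$ be the $n$-dimensional space of row vectors with zero sum. For $\zeta\in H$ and a rotation $O$ of $H$, let $\Lambda(\zeta,O)$ be the matrix whose $j$th row is $(p+\zeta-e_j)O$. For every mixed action $q$,
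$$q\Lambda(\zeta,O)=(p+\zeta-q)O.\tag{4.2}$$

At $(0,I)$ all off-diagonal entries equal $1/m$. Choose a closed ball $B$ about $0$ of radius at most $1/2$, and a closed neighborhood $\mathcal O$ of $I$, on which they stay in $[0,2/m]$. Take $\mathcal O$ so small that all rotation angles of $O'O^{-1}$ are at most $1$ for $O,O'\in\mathcal O$.

Draw $\zeta,O,O'$ independently, with $\zeta$ uniform on $B$ and $O,O'$ distributed by Haar measure conditioned on $\mathcal O$. Fix a period $t$ in which the right-hand side of (4.1), at $\Lambda(\zeta,O)$, has mean at most $2m\varepsilon$. We drop $t$ from the notation.

Call $(\zeta,O)$ *good* if that right-hand side is at most $4m\varepsilon$. This has probability at least $1/2$. By (4.1) and (4.2),
$$|p+\zeta-q_\sigma|\le4m^2\varepsilon\quad\text{whenever $(\zeta,O)$ is good and $\sigma$ is optimal there.}\tag{4.3}$$

*Step 3: A small automaton reuses its states.* Let $G(O,O')$ be the closed set of those $\zeta\in B$ for which $(\zeta,O)$ and $(\zeta,O')$ are both good and have a common optimal state. Let $\kappa(\zeta)$ be the number of states satisfying the inequality in (4.3), and let $\pi(\zeta):=\Pr[(\zeta,O)\text{ is good}\mid\zeta]$. A comparison of volumes gives $\mathrm E\,\kappa\le CK\varepsilon^n$.

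For fixed $\zeta$, assign to each good $O$ its first optimal state in some fixed order. This takes at most $\kappa(\zeta)$ values. Applying the Cauchy–Schwarz inequality twice, with $0/0=0$, we obtain
$$\Pr[\zeta\in G(O,O')]\ge\mathrm E\,\frac{\pi^2}{\kappa}\ge\frac{(\mathrm E\,\pi)^2}{\mathrm E\,\kappa}\ge\frac{c}{K\varepsilon^n}.\tag{4.4}$$

*Step 4: States can rarely be reused.* Fix $O\ne O'$. Let $\alpha\in(0,1]$ be the largest rotation angle of $O'O^{-1}$, and let $\Pi$ be a corresponding invariant plane. Identify $\Pi$ with $\mathbb C$ so that this rotation is multiplication by $e^{i\alpha}$.

Since $V_\sigma$ is linear, we can write
$$V_\sigma(\Lambda(\zeta,O))=\gamma_\sigma\cdot(\zeta O)+b_\sigma(O),$$
where $\gamma_\sigma$ does not depend on $O$. Consider the section of $G(O,O')$ by a plane parallel to $\Pi$. For each $\zeta$ in it, choose a common optimal state $\sigma$. Define $g(\zeta)\in\Pi$ by $g(\zeta)\cdot d=\gamma_\sigma\cdot(dO)$ for all $d\in\Pi$.

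Put $f_0(\zeta):=h(\Lambda(\zeta,O))$ and $f_1(\zeta):=h(\Lambda(\zeta,O'))$. On the section,
$$\begin{aligned}f_0(\zeta')&\ge f_0(\zeta)+g(\zeta)\cdot(\zeta'-\zeta),\\ f_1(\zeta')&\ge f_1(\zeta)+g(\zeta)\cdot e^{i\alpha}(\zeta'-\zeta).\end{aligned}\tag{4.5}$$
Equality in the first line makes $\sigma$ optimal at $(\zeta',O)$ as well. By (4.3), that line is therefore strict when $|\zeta'-\zeta|>8m^2\varepsilon$.

Proposition A.1 and Fubini's theorem now give, for small $\varepsilon$,
$$\Pr[\zeta\in G(O,O')\mid O,O']\le C\exp\Big(-\frac{c\,\alpha L}{\ln(2/\alpha)}\Big).$$
The rotation group has dimension $D=n(n-1)/2$, so $\Pr[\alpha\le s]\le Cs^D$. Put $s_0:=(\ln L)/L$. For $\alpha\ge s_0$ and small $\varepsilon$ we have $\ln(2/\alpha)\le\ln L$. Splitting the range of $\alpha$ at the points $2^ls_0$ yields
$$\Pr[\zeta\in G(O,O')]\le Cs_0^D\Big(1+\sum_{l\ge0}2^{(l+1)D}e^{-c2^l}\Big)\le Cs_0^D.$$
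Together with (4.4), this proves the theorem. $\square$

## 5. Correlated equilibria

The two theorems determine the first term of $\log K(m,\varepsilon)$ exactly, and the second up to an absolute factor.

**Corollary 5.1.** *For fixed $m\ge3$, as $\varepsilon\to0$,*
$$\frac{(m-1)(m-2)}2-o(1)\le\frac{\ln K(m,\varepsilon)-(m-1)\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\le35m^2+o(1).$$

**Proof.** The lower bound is Theorem 4.1. For the upper bound, take the least $T\ge2$ with $P^{25}/\sqrt T\le\varepsilon$. Theorem 3.2 gives $\mathrm E\,R_{jk}(T)\le P^{24}\sqrt T+2/T\le\varepsilon T$.

With $L=\ln(1/\varepsilon)$, we have $P=O_m(L)$ and $\sqrt T=O_m(L^{25}/\varepsilon)$. The number of states is thus $O_m(\varepsilon^{-n}L^{25n+28m^2})$, and $25n\le7m^2$. $\square$

The same states suffice for infinite play, without a clock.

**Corollary 5.2.** *For $m\ge2$ and $0<\varepsilon\le1/3$, there is a stationary automaton with $O_m\big(\varepsilon^{-(m-1)}(\ln(1/\varepsilon))^{35m^2}\big)$ states such that, for every behavior of the opponents,*
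$$\limsup_{t\to\infty}\ \max_{jk}R_{jk}(t)/t\le\varepsilon\qquad\text{almost surely.}$$
*If all players use such automata, then almost surely every limit point of the empirical distribution of play is an $\varepsilon$-correlated equilibrium.*

**Proof.** Take $T$ as in the preceding proof. After each period, return the automaton to its initial state with probability $\pi:=3\ln T/T$.

The lengths $\tau$ of the resulting runs are independent and geometric, with mean $1/\pi$ and $\mathrm E[\tau\mathbf 1_{\tau>T}]\le2T^{-2}$. By Theorem 3.2, the conditional expectation of each regret accumulated in a run is at most $2P^{24}\sqrt T$. Its absolute value is at most $2\tau$.

The strong laws for martingale differences and for the run lengths bound the long-run average regret by $2\pi P^{24}\sqrt T\le P^{25}/\sqrt T\le\varepsilon$. The unfinished run contributes $o(t)$ almost surely. $\square$

## 6. Remarks

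(a) Up to rounding, $y$ is a linear function of the opponents' action counts in the current epoch. The only information kept at high precision is thus of the marginal kind used by fictitious play. The strategy does not record its own realized actions. The observation of Hart and Mas-Colell (2003, Section 6) remains true for regret-matching, whose play depends on the joint distribution itself.

(b) For unconditional regret, the analog of $K(m,\varepsilon)$ is $\Theta_m(\varepsilon^{-(m-1)})$.

For the upper bound, let the states be the mixed actions with denominator $M$. Project $q+u/M$ onto the simplex, and pass to a random state $q'$ that has this projection as its mean and is within $1/M$ of it in each coordinate. For every mixed action $p$,
$$\mathrm E|q'-p|^2\le|q-p|^2-2(p-q)\cdot u/M+2m/M^2.$$
The expected average regrets at $T=M^2$ are therefore at most $(m+1)/M$.

For the lower bound, repeat Step 1 of Theorem 4.1 with the unconditional regrets weighted by $p$. In some period, half of the simplex must lie within $2\varepsilon$ of the actions $q_{t,\sigma}$ in the maximum norm.

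Hence, for every $m\ge3$, conditional regret requires more states than unconditional regret, by a factor that tends to infinity as $\varepsilon\to0$.

(c) The proof of Theorem 3.2 bounds the regrets $\bar R_{jk}$ computed from mixed actions. It therefore applies in continuous time, with the mixed action held fixed on each unit interval and $u_t$ taken to be the average payoff vector on that interval. Forming this average takes $m$ additional temporary registers.

(d) The results have definite limits. The upper bound uses random transitions, and the lower bound uses an opponent who observes the state. We do not determine the answer for deterministic or hidden states. The lower bound concerns guarantees against arbitrary opponents, and does not cover procedures designed only for self-play.

The powers of $P$ are large and have not been optimized, and there is no saving in memory when $T$ is polynomial in $m$. The exact coefficient of $\log\log(1/\varepsilon)$ remains open.

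## Appendix A. Cyclic monotonicity under a rotation

We show that the two systems of inequalities in (4.5) can hold together only on a small set. A dot denotes the real inner product on $\mathbb C$.

**Proposition A.1.** *Let $0<\alpha\le1$ and $0<r<1/8$, and let $G$ be a closed subset of a unit square in $\mathbb C$. Suppose that $f_0,f_1:G\to\mathbb R$ and $g:G\to\mathbb C$ satisfy (4.5), with the first line strict whenever $|\zeta'-\zeta|>r$. Then*
$$\operatorname{area}(G)\le\exp\Big(-\frac{\alpha\,\ln(1/(8r))}{60\,\ln(1201/\alpha^3)}\Big).$$

We first show that $G$ contains no approximate copy of a certain regular polygon together with its center. Put
$$k:=\lceil4\pi/\alpha\rceil,\qquad\varphi:=2\pi/k,\qquad\eta:=\alpha^3/200.$$

**Lemma A.2.** *Under these assumptions, for any $z\in\mathbb C$ and $s\ge2r$, at least one of the $k+1$ points $z$ and $z+se^{ij\varphi}$, $0\le j<k$, is farther than $\eta s$ from $G$.*

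**Proof.** Suppose not. After translating and scaling, there are points $z_*,z_0,\dots,z_{k-1}$ of $G$ with $|z_*|\le\eta$ and $|z_j-e^{ij\varphi}|\le\eta$. The first line of (4.5) is strict between $z_*$ and each $z_j$. Subtracting linear functions from $f_0$ and $f_1$, we may assume that $g(z_*)=0$. Write $g_j:=g(z_j)$.

Apply (4.5) in both directions between $z_*$ and $z_j$. This gives
$$g_j\cdot(z_j-z_*)>0,\qquad g_j\cdot e^{i\alpha}(z_j-z_*)\ge0.$$
So $g_j\ne0$, and its angle with $e^{i\alpha/2}(z_j-z_*)$ is at most $(\pi-\alpha)/2$. Hence
$$g_j\cdot e^{i(j\varphi+\alpha/2)}\ge\big((1-2\eta)\sin(\alpha/2)-2\eta\big)|g_j|\ge\frac\alpha4|g_j|.\tag{A.1}$$

Now sum the first line of (4.5) around the polygon in one direction, and the second line in the other direction. With indices taken modulo $k$,
$$\sum_jg_j\cdot\big[(z_{j+1}-z_j)+e^{i\alpha}(z_{j-1}-z_j)\big]\le0.\tag{A.2}$$
The bracket is within $4\eta$ of
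$$e^{ij\varphi}\big[(e^{i\varphi}-1)+e^{i\alpha}(e^{-i\varphi}-1)\big]=4\sin\frac\varphi2\,\sin\frac{\alpha-\varphi}2\;e^{i(j\varphi+\alpha/2)}.$$
Since $0.45\alpha\le\varphi\le\alpha/2$, both sines are at least $\alpha/5$. By (A.1), the sum in (A.2) is at least $(\alpha^3/25-4\eta)\sum_j|g_j|>0$, a contradiction. $\square$

**Proof of Proposition A.1.** Let $Q$ be a square of side $4s\ge8r$. Divide it into $M^2$ equal squares, where $M:=\lceil6/\eta\rceil\le1201/\alpha^3$. Each has diameter at most $\eta s$. Let $F$ be the union of those that meet $G$.

Let $z$ range over the square of side $2s$ concentric with $Q$. The $k+1$ points of Lemma A.2 then lie in $Q$, and at least one lies outside $F$. Therefore $4s^2\le(k+1)\operatorname{area}(Q\setminus F)$. Since $k+1\le15/\alpha$,
$$\operatorname{area}(F)\le(1-\alpha/60)\operatorname{area}(Q).$$

Start from the unit square, and repeat this inside every retained square as long as its side is at least $8r$. There are at least $\ln(1/(8r))/\ln M$ rounds, which gives the bound. $\square$

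## References

Anagnostides, I., Farina, G., Kroer, C., Lee, C.-W., Luo, H., Sandholm, T., 2022. Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. In: Advances in Neural Information Processing Systems 35.

Anantharam, V., Tsoucas, P., 1989. A proof of the Markov chain tree theorem. Statist. Probab. Lett. 8, 189–192.

Blum, A., Mansour, Y., 2007. From external to internal regret. J. Mach. Learn. Res. 8, 1307–1324.

Dagan, Y., Daskalakis, C., Fishelson, M., Golowich, N., 2024. From external to swap regret 2.0: An efficient reduction for large action spaces. In: Proc. STOC. arXiv:2310.19786.

Foster, D.P., Vohra, R., 1999. Regret in the on-line decision problem. Games Econ. Behav. 29, 7–35.

Freedman, D.A., 1975. On tail probabilities for martingales. Ann. Probab. 3, 100–118.

Hart, S., Mas-Colell, A., 2000. A simple adaptive procedure leading to correlated equilibrium. Econometrica 68, 1127–1150.

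Hart, S., Mas-Colell, A., 2003. Regret-based continuous-time dynamics. Games Econ. Behav. 45, 375–394.

Hazan, E., Kale, S., 2007. Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria. In: Advances in Neural Information Processing Systems 20.

Lehrer, E., Solan, E., 2009. Approachability with bounded memory. Games Econ. Behav. 66, 995–1004.

Morris, R., 1978. Counting large numbers of events in small registers. Commun. ACM 21, 840–842.

Peng, B., Rubinstein, A., 2023. Near optimal memory-regret tradeoff for online learning. In: Proc. FOCS. arXiv:2303.01673.

Peng, B., Rubinstein, A., 2024. Fast swap regret minimization and applications to approximate correlated equilibria. In: Proc. STOC. arXiv:2310.19647.

Peng, B., Zhang, F., 2023. Online prediction in sub-linear space. In: Proc. SODA. arXiv:2207.07974.

Rockafellar, R.T., 1966. Characterization of the subdifferentials of convex functions. Pacific J. Math. 17, 497–510.

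Srinivas, V., Woodruff, D.P., Xu, Z., Zhou, S., 2022. Memory bounds for the experts problem. In: Proc. STOC.
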